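# The Optimal Hold-Out Size for Distribution-Invariant Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution-invariant privatization (DIP) of Bi and Shen turns each of $n$ records into a private record with the same distribution. When that distribution is unknown, DIP learns it from a hold-out sample. Invariance then becomes approximate, and the hold-out records fall outside the differential privacy guarantee. We ask how many records must be held out to remove both defects, and we determine the answer to first order. For every regular compact parametric model, we construct a mechanism that is purely differentially private for all records and releases $n$ independent draws from exactly the unknown distribution. It also reproduces, asymptotically, DIP's link between each record and its released version. Its hold-out sample has a random size with mean $\{h(F)+o(1)\}n$, where $h(F)$ is an explicit ratio of divergences. No mechanism, in any model, can use a smaller ratio. For standard exponential families the hold-out size must be unbounded, and for Hölder classes it can be finite but must have infinite mean.

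*Key words:* Privacy protection, exact distribution preservation, hold-out sample, Bernoulli factory, large deviations.

## 1 INTRODUCTION

A released dataset is easiest to use when it can be analyzed as though nothing had been done to it. Bi and Shen (2021) pursue this aim under differential privacy (Dwork et al., 2006). For a known continuous distribution function $F$, their DIP mechanism releases

$$\tilde Z_i=F^{-1}\circ\Gamma\big(F(Z_i)+e_i\big),\qquad i=1,\ldots,n. \tag{1}$$

Here $e_i$ is Laplace noise of scale $1/\varepsilon$, and $\Gamma$ is the distribution function of $F(Z_i)+e_i$. They also give discrete and multivariate versions. The release is private and has distribution $F$. Unlike synthetic data, it keeps $\tilde Z_i$ statistically linked to individual $i$.

For unknown $F$, they substitute an estimate from $m$ hold-out records. Invariance then holds only as $m\to\infty$, and differential privacy is not claimed for those $m$ records. Indeed, with the interpolated empirical distribution, the largest hold-out value is the upper endpoint of the support of the release. The choice of $m$ is left to the user. This suggests a question: *can the hold-out sample be protected while invariance is kept exact, and how large must it then be?*

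Two lines of work come close. The first designs private kernels with a prescribed stationary distribution, an idea that goes back to invariant post-randomization (Gouweleeuw et al., 1998). Kohli and Laskowski (2026) protect the estimation step by splitting the privacy budget, so their kernel preserves a noisy estimate.

The second is private sampling, which produces unlinked draws up to an error in total variation (Raskhodnikova et al., 2021; Ghazi et al., 2023). For $n$ jointly accurate draws under pure privacy, the bounds of Cheu and Nayak (2024) are quadratic in $n$. Zare Moayedi et al. (2026) determine the sample complexity for unrestricted Gaussians up to logarithmic factors, under approximate privacy and with a positive error. On the negative side, Kamath et al. (2023) use analytic continuation to rule out even unbiased mean estimation for Gaussians under pure privacy with a fixed sample size.

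This article shows that a hold-out sample of random size removes that obstruction, and it finds the optimal size, including the constant. To our knowledge, the result is new even when no link between records is required.

Several ingredients are borrowed. The divergence $D_\varepsilon$ below and its clipped likelihood ratio come from private testing and bandits (Canonne et al., 2019; Azize et al., 2025; Jacobsen et al., 2026). Lemma 1(b) is an instance of the numeraire property (Larsson et al., 2025). We use the near-privacy of subsampling (Chaudhuri and Mishra, 2006) and Lipschitz extension of mechanisms (Borgs et al., 2018). Lemma 3 adapts Bernoulli factory methods (Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz et al., 2011) and iterated Bernstein operators (Micchelli, 1973). Zare Moayedi et al. (2026) also complete a private sampler with a residual distribution. They charge the residual to the additive privacy parameter, whereas ours must itself be sampled privately.

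## 2 RESULTS

### 2.1 The Optimal Hold-Out Ratio

Fix $\varepsilon>0$ and a model $\mathcal F$ of at least two mutually absolutely continuous distributions on a Euclidean space. An *oracle* assigns to each $F\in\mathcal F$ a Markov kernel $\Lambda_F$ that preserves $F$ and is $\varepsilon$-locally private: $\Lambda_F(B\mid z)\le e^\varepsilon\Lambda_F(B\mid z')$ for all $B,z,z'$. DIP with known $F$ is the main example. Another is the *unlinked* oracle $\Lambda_F(\cdot\mid z)=F$.

Let $\pi_F$ be the law of $(Z,Y)$ when $Z\sim F$ and $Y\sim\Lambda_F(\cdot\mid Z)$. Let $F_Y$ be the conditional law of $Z$ given $Y$. Write $D$ for the Kullback–Leibler divergence. Let $\mathcal B(G)$ be the set of distributions $R$ for which $\log(dR/dG)$ has oscillation (supremum minus infimum) at most $\varepsilon$. Define

$$D_\varepsilon(P\|G)=\sup_{R\in\mathcal B(G)}E_P\log\frac{dR}{dG},\qquad \Delta_\varepsilon(P\|G)=\inf_{R\in\mathcal B(G)}D(P\|R).$$

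These add up to $D(P\|G)$. The first is the evidence against $G$ that one record can contribute privately, and the second is the remainder. Put

$$h(F)=\sup_{G\in\mathcal F,\ G\ne F}\ \frac{E\,\Delta_\varepsilon(F_Y\|G)}{D_\varepsilon(F\|G)}. \tag{2}$$

Our main result is that **$h(F)$ is the optimal limit of $m/n$**. Theorem 1 gives the lower bound for every model. Theorem 2 attains it in regular models, simultaneously at all $F$.

The formula has a simple reading. An exact release carries the full evidence of $n$ observations against each alternative $G$. Each linked record falls short of its share by the numerator of (2). Each hold-out record makes up an amount equal to the denominator.

### 2.2 Overview of the Mechanism

After discretization, an ideal mechanism would take the cell counts of the release from a random subsample of all records. It would then assign those cells to individuals according to locally private reports. This is exactly invariant, but it satisfies the privacy inequality only on typical inputs and outputs.

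We extend its typical part to a private kernel that is allowed to fail. When $m/n$ exceeds (2), this kernel gives every count vector less than its correct probability, under every distribution in the model. On failure, we sample the missing probability exactly from further, privatized records. Failure is rare enough that this repair has negligible expected cost.

### 2.3 Examples

*A binary attribute.* Let $\mathcal F$ consist of the Bernoulli laws with parameter in $[0.1,0.9]$, and let the true parameter be $1/2$. DIP then flips each bit with probability $(1-e^{-\varepsilon/2})/\varepsilon$. The supremum in (2) is attained at an endpoint (see the Appendix), which gives Table 1. At $\varepsilon=1$, exact DIP must hold out about 36% of all records, and this share suffices.

| $\varepsilon$ | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Unlinked oracle | 1.730 | 0.496 | 0.010 | 0 | 0 |
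| DIP oracle | 1.765 | 0.563 | 0.109 | 0.006 | 0 |

**Table 1. Optimal number of hold-out records per released record in the binary example.**

*A threshold.* We have $h(F)=0$ exactly when $F_Y\in\mathcal B(G)$ almost surely for every $G\in\mathcal F$. For the unlinked oracle, this says that every $\log(dF/dG)$ has oscillation at most $\varepsilon$.

*A normal mean.* For $N(\mu,1)$ with $|\mu|\le M$, likelihood ratios are unbounded, so $h>0$ at every $\varepsilon$. The ratio is finite, and at $\mu=0$ it is at least $M^2/(2\varepsilon)-1$ by Lemma 1. If $\mu$ is unrestricted, then $h=\infty$.

## 3 DISCUSSION

After an exactly invariant release, every statistic of the released sample has its non-private sampling distribution. Tests keep their level and power, and intervals keep their coverage, at every $n$. The trade-off between privacy and accuracy reappears in the hold-out size.

The cost comes from the tails. If a vanishing total variation error is allowed, then $o(n)$ hold-out records suffice (Section 4.4). Yet the proof of Theorem 1 applies as soon as no event has its probability inflated by more than a factor $e^{o(n)}$. Thus exactness costs no more, to first order, than keeping tail probabilities valid on the exponential scale.

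The construction needs the ability to request more records, which Proposition 1 shows to be unavoidable in standard models. The asymptotics are for a fixed model, and we make no claim of computational efficiency. The second-order term of the hold-out size remains open.

## 4 METHODS

### 4.1 Differential Privacy with a Hold-Out Sample

A mechanism receives $Z_1,\ldots,Z_n$ and then reads hold-out records $Z_{n+1},Z_{n+2},\ldots$ in order. It stops after $m$ of them and releases $\tilde{\mathbf Z}=(\tilde Z_1,\ldots,\tilde Z_n)$. Its decisions depend only on the records already read and on its own randomness. Under $P_F$, all records are independent with law $F$.

**Definition 1.** For a sequence of mechanisms indexed by $n$, consider three properties.

- **(P) Privacy.** If two input sequences $\mathbf z,\mathbf z'$ differ in one position, possibly a hold-out position, then $P(\tilde{\mathbf Z}\in B\mid\mathbf z)\le e^\varepsilon P(\tilde{\mathbf Z}\in B\mid\mathbf z')$ for all measurable $B$.
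- **(I) Invariance.** For every $n$ and $F\in\mathcal F$, the law of $\tilde{\mathbf Z}$ under $P_F$ is $F^n$.
- **(L) Linkage.** For every $F\in\mathcal F$ and all Borel sets $A,B$, we have $n^{-1}\#\{i\le n:Z_i\in A,\ \tilde Z_i\in B\}\to\pi_F(A\times B)$ in $P_F$-probability.

### 4.2 Implications of Exact Invariance

**Lemma 1.** Let $P\ll G$.

(a) We have $D_\varepsilon+\Delta_\varepsilon=D$, and $0<D_\varepsilon(P\|G)\le\varepsilon\,\mathrm{TV}(P,G)$ if $P\ne G$. The function $D_\varepsilon$ is Lipschitz in total variation, and $\Delta_\varepsilon$ is convex in $P$. Neither increases when both arguments are restricted to a partition.

(b) There is a density $r$ with respect to $G$ such that $\log r$ has oscillation at most $\varepsilon$, $E_P\log r=D_\varepsilon(P\|G)$, and
$$E_P(v/r)\le E_Gv\quad\text{whenever } v\ge0\text{ and }\sup v\le e^\varepsilon\inf v.$$

(c) Let $\rho(F)=\sup_{G\ne F}D(F\|G)/D_\varepsilon(F\|G)$. Then $\rho-1\le h\le\rho$ for every oracle, and $h=\rho-1$ for the unlinked oracle.

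**Theorem 1.** For any model and oracle, properties (P), (I) and (L) imply
$$P_F(m\le an)\to0\qquad\text{for every }F\in\mathcal F\text{ and }a<h(F).$$

The theorem applies even if $m$ is kept secret. The next result explains why $m$ is random. It covers Bernoulli, Poisson and normal-mean models.

**Proposition 1.** Let $f_\theta\propto e^{\theta T}$ be an exponential family defined for all $\theta\in\mathbb R$, with $T$ not almost surely constant. If $\mathcal F$ contains an open interval of this family, then $m$ is essentially unbounded for every mechanism satisfying (P) and (I).

### 4.3 Theoretical Justification

Let $g_\theta$ be positive probability densities that are $C^j$ in $\theta$ on an open set. A measurable function $W\ge1$ on the sample space is an *envelope of order $j$* if, for all $\theta,\theta'$ in that set,
$$|\log(g_\theta/g_{\theta'})|\le W,\qquad |\partial_\theta^\alpha g_\theta|\le W^{|\alpha|}g_\theta\quad(|\alpha|\le j).$$
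Write $g^*=\sup_\theta g_\theta$.

**Definition 2.** A model $\{F_\theta:\theta\in\Theta\}$ with its oracle is *regular* if the following hold.

1. $\Theta$ is a compact subset of an open set $U\subset\mathbb R^d$. On $U$, the densities $f_\theta$ have an envelope $W$ of order 5 with $\int f^*W^5<\infty$.
2. On $\Theta$, the parameter is identifiable and the Fisher information is nonsingular.
3. $\pi_\theta(A\times B)$ is continuous on $\Theta$ for all Borel $A,B$, where $\pi_\theta=\pi_{F_\theta}$.

The first two conditions hold on compact subsets of the interior of the natural parameter space of any minimal exponential family. They make $F_\theta$ continuous in total variation, so the third follows from weak continuity of $\pi_\theta$. For DIP, this holds whenever the conditional quantile map is continuous in $\theta$ in probability. That is automatic for univariate data and clear for multivariate normal data.

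Assume regularity in Lemmas 2–4. Fix an open set $V_0\supset\Theta$ with compact closure in $U$. The first lemma reduces the problem to a finite alphabet.

**Lemma 2.** The function $h$ is bounded. For $0<\gamma\le1/2$, every finite partition has a finite refinement $\Pi$, up to null sets, with positive cell probabilities $p_\theta(1),\ldots,p_\theta(k)$ and the following properties.

(a) On $\Theta$, the map $\theta\mapsto p_\theta$ is injective with derivative of rank $d$, and
$$D_\varepsilon(p_\theta\|p_{\theta'})\ge(1-\gamma)D_\varepsilon(F_\theta\|F_{\theta'}).$$

(b) There are distributions $\kappa_l$, free of $\theta$, such that
$$F_\theta=(1-\gamma)\sum_lp_\theta(l)\kappa_l+\gamma R_\theta\qquad(\theta\in V_0).$$
The density $g_\theta$ of $R_\theta$ has envelope $3W$ of order 4, and $\int g^*W^2$ is bounded independently of $\gamma$ and $\Pi$. Each $\kappa_l$ is concentrated on cell $l$, except for cells of total probability at most $\gamma$.

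A *randomized bit* of a record $Z$ is an indicator $1\{Z\in A\}$ flipped with probability $1/(1+e^\varepsilon)$. The next lemma supplies exact private draws from smooth families.

**Lemma 3.** Let $g_\theta$ have an envelope $W'$ of order 4 on an open set $V\supset\Theta$, with $\int g^*W'^2<\infty$. There is a procedure that returns an exact draw from $g_\theta$ whenever its input records are independent draws from $F_\theta$, $\theta\in\Theta$. It sees one randomized bit of each record it uses. The number of records is independent of the data and has mean at most $C\int g^*W'^2$, where $C$ depends only on the model, $V$ and $\varepsilon$.

We now define the central kernel. Fix a partition from Lemma 2, a point $\theta_0\in\Theta$, and $a>0$. Put $p=p_{\theta_0}$, $t=\lceil an\rceil$ and $N=n+t$. Let $\Lambda$ be a kernel on $[k]=\{1,\ldots,k\}$ that preserves $p$ and is $\varepsilon_0$-locally private for some $\varepsilon_0<\varepsilon$. Write $P_l(j)=p(j)\Lambda(l\mid j)/p(l)$ for its posteriors.

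For $x\in[k]^N$ with cell counts $u$, the ideal kernel produces reports $b\in[k]^n$ and a count vector $s$ of total $n$:
$$K(b,s\mid x)=\prod_{i\le n}\Lambda(b_i\mid x_i)\cdot\binom Nn^{-1}\prod_l\binom{u_l}{s_l}.$$
If $X\sim p_\theta^N$, then $s$ has the multinomial law $M_\theta$ with parameters $(n,p_\theta)$.

Let $\hat p_1$ and $\hat p_2$ be the empirical laws of the first $n$ and the last $t$ entries of $x$. Call $(x,b,s)$ *typical* if, in total variation, the empirical law of $(x_i,b_i)_{i\le n}$ is within $\delta$ of $p\otimes\Lambda$, and both $\hat p_2$ and $s/n$ are within $\delta$ of $p$. With $d_H$ the Hamming distance and $\varepsilon'=\varepsilon-n^{-1/2}$, set
$$K'(b,s\mid x)=\max_{x':\,(x',b,s)\text{ typical}}K(b,s\mid x')\,e^{-\varepsilon'd_H(x,x')}, \tag{3}$$
where an empty maximum is zero. Put $\delta'=\delta\min(1,a)/4$ and
$$\sigma(x)=n\,\mathrm{TV}(\hat p_1,p)+t\,\mathrm{TV}(\hat p_2,p),\qquad \psi=\frac{\sigma-\delta'n}{\sqrt n},\qquad \phi=\frac1{1+e^\psi}.$$
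The kernel $Q$ returns $(b,s)$ with probability $\phi(x)K'(b,s\mid x)$ and otherwise *fails*. Its missing mass is
$$J_\theta(s)=M_\theta(s)-\sum_bE_\theta\{\phi(X)K'(b,s\mid X)\}.$$

**Lemma 4.** For each sufficiently small $\delta>0$, the following hold for all large $n$. The constants and neighborhoods do not depend on $n$.

(a) $Q$ is a well-defined $\varepsilon$-differentially private kernel, with failure counted as an output.

(b) For $\theta$ in a neighborhood of $\theta_0$, the kernels $Q$ and $K$ can be coupled so that, with probability at least $1-e^{-c\sqrt n}$, they return the same $(b,s)$ and $(X,b,s)$ is typical.

(c) Suppose that
$$\sum_lp(l)\Delta_\varepsilon(P_l\|p_\theta)<aD_\varepsilon(p\|p_\theta)\qquad\text{for all }\theta\in\Theta\setminus\{\theta_0\}. \tag{4}$$
Then, on an open set $V\supset\Theta$, every $J_\theta(s)$ is positive, and $J_\theta/\sum_sJ_\theta(s)$ has the constant envelope $Cn$ of order 4.

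### 4.4 The Proposed Method

Let $\pi_\theta^\Pi$ be the law of the cells of $(Z,Y)$ under $\pi_\theta$. Let $h^\Pi(\theta)$ be (2) computed from the discretized model and this joint law.

**Algorithm 1: Exactly invariant privatization.**

*Input:* the records, a tolerance $\gamma$, and a partition $\Pi$ from Lemma 2. Every use of the hold-out sample takes fresh records.

1. Choose a working value $\theta_0$ from $O(\sqrt n)$ randomized hold-out bits, as specified in the proof of Theorem 2. Set $p=p_{\theta_0}$, $a=h^\Pi(\theta_0)+\gamma$, and $\Lambda(l\mid j)=(1-\gamma)\pi^\Pi_{\theta_0}(j,l)/p(j)+\gamma p(l)$.
2. Apply $Q$ to the cells of $Z_1,\ldots,Z_n$ and of $\lceil an\rceil$ hold-out records.
3. If $Q$ returns $(b,s)$, choose $\tilde x\in[k]^n$ uniformly among the sequences with counts $s$ that are closest to $b$ in Hamming distance.
4. If $Q$ fails, use Lemma 3 to draw $s$ with probability proportional to $J_\theta(s)$. Choose $\tilde x$ uniformly among all sequences with counts $s$.
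5. Independently for each $i$, draw $\tilde Z_i$ from $\kappa_{\tilde x_i}$ with probability $1-\gamma$. Otherwise use Lemma 3 to draw it from $R_\theta$.

*Output:* $(\tilde Z_1,\ldots,\tilde Z_n)$.

**Theorem 2.** For every regular model and oracle, there are mechanisms satisfying (P), (I) and (L) such that
$$E_F\big|m/n-h(F)\big|\to0\qquad\text{for every }F\in\mathcal F.$$
Moreover, $E_Fm\le\{h(F)+o(1)\}n$ uniformly on $\mathcal F$, and privacy holds even if $m$ is published. For large $n$, one may use Algorithm 1 with $\gamma\to0$ sufficiently slowly.

If one takes $a=\gamma$ and uses a fixed count vector in Step 4, then parts (a) and (b) of Lemma 4 still apply. The same proof gives (P), (L), a vanishing total variation error, and $E_Fm=o(n)$. The constant $h$ is therefore due to exactness alone.

Finally, Theorem 2 does not extend to nonparametric models.

**Proposition 2.** (a) Suppose the log-densities of $\mathcal F$ form a compact set of bounded functions in the supremum norm. Then (P) and (I) can be achieved with $m<\infty$ almost surely.

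(b) Suppose $\varphi_1,\varphi_2,\ldots$ are bounded, centered and orthonormal under $F$. Suppose also that, for each $j$, $(1+u\varphi_j)F\in\mathcal F$ for all small $u>0$. Then (P) and (I) force $E_Fm=\infty$, even for $n=1$.

Both parts apply to the densities on $[0,1]$ with values in $[1/2,2]$ and a given positive Hölder bound, with $F$ uniform.

## Appendix

### Technical conventions

Fix increasing finite partitions $\Pi_1,\Pi_2,\ldots$ that generate the Borel sets. Null cells are merged into other cells. We use three standard facts.

- An average of $n$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by $u$ or more with probability at most $2e^{-2nu^2}$ (Hoeffding, 1963).
- Multinomial probabilities satisfy $M_\theta(s)\ge(n+1)^{-k}e^{-nD(s/n\|p_\theta)}$.
- Bounds $|\partial^\alpha g|\le(CL)^{|\alpha|}g$, $|\alpha|\le4$, for positive functions are preserved by positive mixtures. By Leibniz's rule, they are also preserved by a product or quotient, with a larger $C$.

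### Proofs

#### Proof of Lemma 1

(a) For $R\in\mathcal B(G)$, we have $D(P\|G)=E_P\log(dR/dG)+D(P\|R)$, which gives the sum formula. Also,
$$D_\varepsilon(P\|G)=\sup_{0\le u\le\varepsilon}\{E_Pu-\log E_Ge^u\}. \tag{5}$$
This gives the Lipschitz property and monotonicity under restriction. Jensen's inequality gives the upper bound, and a small multiple of an indicator gives positivity. The set $\mathcal B(G)$ is convex, and restriction to a partition maps it into the corresponding set for the restricted $G$. The claims about $\Delta_\varepsilon$ then follow from joint convexity and data processing for $D$.

(b) Let $\ell=dP/dG$ and $r=\min\{\max(\ell,c),ce^\varepsilon\}$. By continuity, some $c\in[e^{-\varepsilon},1]$ gives $E_Gr=1$. The positive and negative parts of $\ell-r$ have the same integral $\tau$. They are supported where $r=ce^\varepsilon$ and where $r=c$, respectively. Hence
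$$E_P(v/r)-E_Gv=\int\frac vr(\ell-r)\,dG\le\tau\Big(\frac{\sup v}{ce^\varepsilon}-\frac{\inf v}c\Big)\le0.$$
For $v=dR/dG$ with $R\in\mathcal B(G)$, Jensen's inequality now gives $E_P\log v\le E_P\log r$.

(c) The lower bound follows from convexity, because $EF_Y=F$. It is an equality when $F_Y=F$.

For the upper bound, local privacy and invariance give $\pi_F$ a density $\omega(z,y)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $F\otimes F$. We may choose it so that $\log\omega(\cdot,y)$ has oscillation at most $\varepsilon$. Put $c(y)=E_G\omega(\cdot,y)$. Then $\omega(\cdot,y)G/c(y)\in\mathcal B(G)$ and $Ec(Y)=1$. Therefore
$$E\Delta_\varepsilon(F_Y\|G)\le D(F\|G)+E\log c(Y)\le D(F\|G).\qquad\blacksquare$$

#### Proof of Theorem 1

We may assume $a\ge0$. Choose $G\in\mathcal F$ with $aD_\varepsilon(F\|G)<E\Delta_\varepsilon(F_Y\|G)$. Put $t=\lfloor an\rfloor$ and $N=n+t$.

For a cell $l$ of $\Pi_j$, let $P_l$ be the law of $Z$ given $Y\in l$ under $\pi_F$. Let $r_l$ and $r_0$ be the densities of Lemma 1(b) for $(P_l,G)$ and $(F,G)$. Define the bounded function
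$$\xi(z,l)=\log\frac{dP_l}{dF}(z)-\log r_l(z)+\log\frac{F(l)}{G(l)}.$$
Its mean under $\pi_F$ is
$$\bar\xi=\sum_lF(l)\{D(P_l\|F)-D_\varepsilon(P_l\|G)\}+\sum_lF(l)\log\frac{F(l)}{G(l)}.$$

As $j\to\infty$, the last sum tends to $D(F\|G)$, possibly infinite. With $l$ the cell of $y$, the densities $dP_l/dF$ converge to $\omega$ in $L^1(F\otimes F)$ by martingale convergence. They also stay in $[e^{-\varepsilon},e^\varepsilon]$. Consequently,
$$\bar\xi\to E\{D(F_Y\|F)-D_\varepsilon(F_Y\|G)\}+D(F\|G)=E\Delta_\varepsilon(F_Y\|G).$$
Fix $j$ such that $\bar\xi>aD_\varepsilon(F\|G)$.

Let $v_b(z)$ be the probability that the released cells are $b=(b_1,\ldots,b_n)$, when the first $N$ records equal $z$ and all later records are drawn from $G$. By (P), changing one coordinate changes $v_b$ by a factor of at most $e^\varepsilon$. This property survives integration over other coordinates. Applying Lemma 1(b) to each coordinate in turn, and then (I), gives
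$$\int v_b(z)\prod_{i\le n}\frac{P_{b_i}(dz_i)}{r_{b_i}(z_i)}\prod_{i=n+1}^N\frac{F(dz_i)}{r_0(z_i)}\le\int v_b\,dG^N=\prod_{i\le n}G(b_i).$$

Now $v_b(z)$ is at least the probability of releasing cells $b$ with $m\le t$, and this probability does not depend on later records. Multiply by $\prod_iF(b_i)/G(b_i)$ and sum over $b$. With $\tilde b_i$ the cell of $\tilde Z_i$, we obtain
$$E_F\big[1\{m\le t\}e^{S_n}\big]\le1,\qquad S_n=\sum_{i\le n}\xi(Z_i,\tilde b_i)-\sum_{i=n+1}^N\log r_0(Z_i).$$

Property (L), uniform approximation of $\xi$ by simple functions, and the law of large numbers show that $S_n/n$ converges in probability to $2c:=\bar\xi-aD_\varepsilon(F\|G)>0$. Thus
$$P_F(m\le t)\le e^{-cn}+P_F(S_n<cn)\to0.\qquad\blacksquare$$

#### Proof of Proposition 1

We use analytic continuation as in Kamath et al. (2023). Suppose $m\le t$ almost surely under one member of the model. By mutual absolute continuity, the same holds under every $F_\theta$, $\theta\in\mathbb R$.

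Both $P_\theta(\tilde Z_1\in B)$ and $F_\theta(B)$ are then real analytic on $\mathbb R$. They agree on an interval, hence everywhere. Applying (P) to $n+t$ positions gives $|\log(f_\theta/f_0)|\le(n+t)\varepsilon$ almost surely, for every $\theta$. This is impossible for nonconstant $T$. $\blacksquare$

#### Proof of Lemma 2

(a) The score of the model restricted to $\Pi_j$ is a conditional expectation of the full score. Its Fisher information $I_j(\theta)$ therefore increases to $I(\theta)$. The convergence is uniform on $\Theta$ by Dini's theorem. Fix $j$ with $I_j\succeq(1-\gamma/2)I$, and let $p_\theta$ refer to $\Pi_j$ for now.

For small $v=\theta'-\theta$, the oscillation of $\log(p_\theta/p_{\theta'})$ is below $\varepsilon$. Thus, uniformly on $\Theta$,
$$D_\varepsilon(p_\theta\|p_{\theta'})=D(p_\theta\|p_{\theta'})=\tfrac12v^\top I_jv+O(|v|^3),\qquad D(F_\theta\|F_{\theta'})=\tfrac12v^\top Iv+O(|v|^3).$$
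For some $\eta>0$, it follows that $D_\varepsilon(p_\theta\|p_{\theta'})\ge(1-\gamma)D(F_\theta\|F_{\theta'})$ whenever $|v|\le\eta$. This persists under refinement.

On the compact set of pairs with $|v|\ge\eta$, the function $D_\varepsilon(F_\theta\|F_{\theta'})$ is continuous and positive. Its discretizations increase to it by (5), and the convergence is uniform by Dini's theorem. This proves the inequality in (a) for a fine enough partition and all its refinements. The inequality gives injectivity, and $I_j\succ0$ gives the rank.

Since $D(F_\theta\|F_{\theta'})\le\int f^*W$, the two regions also show that $\rho$ is bounded. Hence $h$ is bounded by Lemma 1(c).

(b) Take a member $\nu$ of the model as dominating measure, so that $e^{-W}\le f_\theta\le e^W$. Fix $w_0$ such that $A=\{W\le w_0\}$ has $\nu(A)>0$. Choose $w\ge w_0$ with
$$\int_{W>w}f^*W^4\,d\nu\le\tfrac\gamma4e^{-w_0}\nu(A).$$

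For $W(z)\le w$ and $|\alpha|\le4$, the functions $\theta\mapsto\partial^\alpha f_\theta(z)$ are uniformly bounded and equicontinuous on $\overline V_0$. By the Arzelà–Ascoli theorem, we can refine the partition so that each cell lies in $\{W\le w\}$ or in $\{W>w\}$, and on cells of the first kind each $\partial^\alpha f_\theta$ oscillates by at most $\gamma e^{-w}/4$.

Set $\kappa_l=\nu(\cdot\mid l)$ for cells of the first kind, and $\kappa_l=\nu(\cdot\mid A)$ for the others. The latter cells have total probability at most $\gamma$. The density $\bar f_\theta$ of $\sum_lp_\theta(l)\kappa_l$ vanishes on $\{W>w\}$. On $\{W\le w\}$, it satisfies
$$|\partial^\alpha(\bar f_\theta-f_\theta)|\le\tfrac\gamma4e^{-w}+\tfrac\gamma4e^{-w_0}1_A\le\tfrac\gamma2f_\theta.$$

Put $g_\theta=f_\theta+\frac{1-\gamma}\gamma(f_\theta-\bar f_\theta)$. On $\{W\le w\}$, we have $|\partial^\alpha(g_\theta-f_\theta)|\le f_\theta/2$ for $|\alpha|\le4$. Elsewhere $g_\theta=f_\theta/\gamma$. Thus $g_\theta$ is a density with envelope $3W$, and $\int g^*W^2\le\frac32\int f^*W^2+1$. $\blacksquare$

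#### Proof of Lemma 3

Fix cells $A_1,\ldots,A_{k_0}$ from Lemma 2 with $\gamma=1/2$. Let $q(\theta)\in(0,1)^{k_0}$ be the vector of means of their randomized bits. On $\Theta$, this map is injective and has derivative of rank $d$.

**Part 1: Families indexed by the cube.** Suppose $g_q$, $q\in[0,1]^{k_0}$, are positive densities, $C^4$ in $q$, with
$$|\partial^\alpha g|\le L^{|\alpha|}g\quad(|\alpha|\le4),\qquad L\ge1. \tag{6}$$
We sample $g_q$ using $O(L^2)$ bits on average. Let $M=\lceil AL^2\rceil$ for a constant $A\ge4$ chosen below. Define $Bu(q)=Eu(S/M)$, where the $S_l\sim\mathrm{Bin}(M,q_l)$ are independent. Put
$$\|u\|_j=\max_{|\alpha|\le j}\ \sup\frac{|\partial^\alpha u|}{L^{|\alpha|}g},$$
with the supremum over $q$ and the sample space. We claim that, with $C$ depending only on $k_0$,
$$\|(I-B)u\|_j\le CA^{-i/2}\|u\|_{j+i}\qquad(i=0,1,2,\quad j+i\le4). \tag{7}$$

A derivative of a Bernstein polynomial is a multiple of an expected forward difference. Writing that difference as an integral gives
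$$\partial^\alpha Bu(q)=c_\alpha E\,\partial^\alpha u(q+\zeta),\qquad c_\alpha=1+O(1/M).$$
Here $M(q_l+\zeta_l)$ is a $\mathrm{Bin}(M-\alpha_l,q_l)$ variable plus $\alpha_l$ independent uniform variables on $[0,1]$. Thus $|E\zeta|\le C/M$. Since $L\le\sqrt M$, Hoeffding's inequality also gives $E|\zeta|^ie^{L|\zeta|_1}\le CM^{-i/2}$. By (6), $g\le e^{L|\zeta|_1}g_q$ on the segment from $q$ to $q+\zeta$. These bounds give (7) directly for $i=0$, and by Taylor's formula for $i=1,2$.

Let $\bar g=(2I-B)g$ and $\tilde g=(I-B)^2g$. For large $A$, (7) gives $\bar g\ge g/2$, so each $\bar g_q$ is a density. Applying (7) twice gives $\|\tilde g\|_j\le C_0A^{-(4-j)/2}$ for $0\le j\le4$. Put $\lambda=2C_0A^{-2}$, with $A$ large enough that $\lambda<1$. Since $B\bar g=g-\tilde g$,
$$g=(1-\lambda)B\bar g+\lambda g',\qquad g'=g+\frac{1-\lambda}\lambda\tilde g\ge g/2.$$
The family $g'$ consists of densities and satisfies (6) with $L'=3\sqrt A\,L$. Choose $A$ so that also $\lambda L'^2=18C_0L^2/A\le L^2/2$.

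With probability $1-\lambda$, obtain $M$ bits of each kind and sample from $\bar g_{S/M}$. Otherwise repeat the construction with $g'$. The number of repetitions is geometric and independent of the data, so the output has density exactly $g_q$. The expected number of bits is at most $\sum_{j\ge0}2k_0AL^22^{-j}=4k_0AL^2$.

**Part 2: Constant envelopes.** Let $W'=L$. Near each point of $q(\Theta)$, the inverse function theorem gives a $C^4$ left inverse of $q$. By compactness and injectivity, its domain can be shrunk so that it sends every $q(\theta)$ in that domain, $\theta\in\Theta$, to $\theta$. A partition of unity then gives a $C^4$ map $\Psi$ near $q(\Theta)$ with $\Psi(q(\theta))=\theta$ on $\Theta$.

Take a smooth cutoff $\chi$ that equals 1 on $q(\Theta)$ and has compact support in $\Psi^{-1}(V)$. Fix $\theta_*\in\Theta$. On the cube, consider the densities proportional to
$$g_{\theta_*}\exp\{\chi(q)\log(g_{\Psi(q)}/g_{\theta_*})\}.$$
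For $1\le j\le4$, the derivatives of order $j$ of the exponent are bounded by $CL^j$. These densities therefore satisfy (6) with $CL$. They equal $g_\theta$ at $q(\theta)$, so Part 1 applies.

**Part 3: General envelopes.** Let $G_\theta$ be the law with density $g_\theta$. Put $H=\int g^*W'^2$ and $L_i=2^{i+1}\sqrt H$. Let $E_0=\{W'\le L_0\}$, and for $i\ge1$ let
$$E_i=\{L_{i-1}<W'\le L_i\},\qquad w_i=2\int_{E_i}g^*.$$
Then $\sum_{i\ge1}w_i\le1/2$ and $G_\theta(E_0)\ge3/4$. Put $w_0=1-\sum_{i\ge1}w_i$. Omitting indices of zero weight, define
$$G_{0,\theta}=G_\theta(\cdot\mid E_0),\qquad G_{i,\theta}=\frac{G_\theta(\cdot\cap E_i)}{w_i}+\Big(1-\frac{G_\theta(E_i)}{w_i}\Big)G_{0,\theta}.$$

The coefficient in parentheses lies in $[1/2,1]$, and its derivatives of order $j$ are bounded by $L_i^j$. Hence $G_{i,\theta}$ has constant envelope $CL_i$ on its support. Also, $G_\theta=\sum_{i\ge0}w_iG_{i,\theta}$. Choose $i$ with probability $w_i$ and apply Part 2. The expected cost is at most $C\sum_iw_iL_i^2\le12CH$. $\blacksquare$

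#### Proof of Lemma 4

**Part 1: Comparison of $K'$ with $K$.** Moving one record from cell $l$ to cell $l'$ multiplies the hypergeometric factor of $K$ by
$$\frac{1-s_l/u_l}{1-s_{l'}/(u_{l'}+1)}.$$
Suppose $(x',b,s)$ is typical and $d_H(x,x')\le\eta n$. Along a shortest path from $x'$ to $x$, every $s_l/u_l$ equals $(1+a)^{-1}+O(\delta+\eta+1/n)$. Fix $\eta$ so small that, for $\delta\le\eta$ and large $n$, the displayed ratio has logarithm at most $(\varepsilon-\varepsilon_0)/2$ in absolute value.

Each move changes $\prod_i\Lambda(b_i\mid x_i)$ by a factor of at most $e^{\varepsilon_0}$. For large $n$, we have $\varepsilon'\ge(\varepsilon+\varepsilon_0)/2$. Thus the terms of (3) with $d_H\le\eta n$ are at most $K(b,s\mid x)$. Each remaining term is at most $e^{-c_1n}\prod_i\Lambda(b_i\mid x_i)$, where $c_1=\eta(\varepsilon-\varepsilon_0)/2$ does not depend on $\delta$. Hence, for all $x$ and $s$,
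$$\sum_b(K'-K)_+(b,s\mid x)\le e^{-c_1n}. \tag{8}$$

**Part 2: Proof of (a) and (b).** Put $\mu(x)=\sum_{b,s}K'(b,s\mid x)$. By (8), $\mu\le1+(n+1)^ke^{-c_1n}$.

If $\sigma(x)\le2\delta'n$, then $\hat p_1$ and $\hat p_2$ are within $\delta/2$ of $p$. By Hoeffding's inequality, $K(\cdot\mid x)$ then produces a typical triple with probability at least $1-e^{-cn}$. Since $K'\ge K$ on typical triples, $|1-\mu(x)|$ is exponentially small in $n$, while $e^{-\psi}\le e^{\delta'\sqrt n}$. If instead $\sigma(x)>2\delta'n$, then $|1-\mu|\le1$ and $e^{-\psi}\le e^{-\delta'\sqrt n}$.

In both cases, the failure probability satisfies
$$1-\phi\mu=(1-\phi)\{1+e^{-\psi}(1-\mu)\}=(1-\phi)\{1+o(1)\},$$
uniformly in $x$. In particular, it is positive.

Changing one record changes $\sigma$ by at most 1, and so changes $\log\phi$ and $\log(1-\phi)$ by at most $n^{-1/2}$. The failure probability therefore changes by a factor $1+o(1)$. By (3), $K'$ changes by a factor of at most $e^{\varepsilon'}$, so $\phi K'$ changes by a factor of at most $e^\varepsilon$. This proves (a).

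For $\theta$ close enough to $\theta_0$, we have $\sigma(X)\le\delta'n/2$ except with exponentially small probability. On that event, $\phi\ge1-e^{-\delta'\sqrt n/2}$. Since $Q\ge\phi K$ on typical triples, (b) follows.

**Part 3: A bound under every parameter.** Let $r_l$ and $r_0$ be the densities of Lemma 1(b) for $(P_l,p_\theta)$ and $(p,p_\theta)$. Set
$$r(b,x)=\prod_{i\le n}r_{b_i}(x_i)\prod_{i>n}r_0(x_i).$$
Then $E_\theta r(b,X)=1$ and $e^{-\varepsilon d_H(x,x')}\le r(b,x)/r(b,x')$. Define
$$\begin{aligned}\mathcal E(\theta)&=\sum_lp(l)\{D_\varepsilon(P_l\|p_\theta)-D(P_l\|p)\}+aD_\varepsilon(p\|p_\theta)\\&=D(p\|p_\theta)+aD_\varepsilon(p\|p_\theta)-\sum_lp(l)\Delta_\varepsilon(P_l\|p_\theta).\end{aligned}$$
The second equality uses $\sum_lp(l)P_l=p$.

The logarithms of $r_l$, $r_0$ and $\Lambda(l\mid\cdot)/p(l)$ are bounded by $\varepsilon$ in absolute value. Every typical $(x',b,s)$ therefore satisfies
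$$\frac{\prod_{i\le n}\Lambda(b_i\mid x_i')}{r(b,x')}\le e^{-n\mathcal E(\theta)+C\delta n}\prod_{i\le n}p(b_i),$$
with $C$ depending only on $a$ and $\varepsilon$. Insert this into (3), bound the hypergeometric factor by 1, take expectations, and sum over $b$. This gives
$$\sum_bE_\theta K'(b,s\mid X)\le\exp\{-n\mathcal E(\theta)+C\delta n+N/\sqrt n\}. \tag{9}$$

The continuous function $\max\{c_1,\mathcal E(\theta)\}-D(p\|p_\theta)$ is positive at $\theta_0$. By (4), it is positive on the rest of $\Theta$. It is thus at least some $2c_2>0$ on an open set $V\supset\Theta$ with compact closure in $U$. Neither $V$ nor $c_2$ depends on $\delta$.

If $\mathrm{TV}(s/n,p)>\delta$, then $K'(b,s\mid x)=0$. Otherwise $M_\theta(s)\ge(n+1)^{-k}\exp\{-nD(p\|p_\theta)-C'\delta n\}$ on $V$. Combine this with the better of (8) and (9). For small $\delta$ and large $n$,
$$\sum_bE_\theta(K'-K)_+(b,s\mid X)\le e^{-c_2n}M_\theta(s)\qquad\text{for all }s\text{ and }\theta\in V. \tag{10}$$

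**Part 4: Proof of (c).** We have
$$J_\theta(s)=\sum_{x,b}p_\theta^N(x)\,(K-\phi K')(b,s\mid x). \tag{11}$$
Also, $K-\phi K'\ge\beta K-(K'-K)_+$, where $\beta=(1+e^{\delta'\sqrt n})^{-1}\le1-\phi$. For large $n$, $3e^{-c_2n}\le\beta$. By (10), $J_\theta(s)\ge\frac23\beta M_\theta(s)$, and the negative terms of (11) have total size at most $\frac13\beta M_\theta(s)$. The absolute values of all terms of (11) therefore sum to at most $2J_\theta(s)$.

Only the factor $p_\theta^N(x)$ depends on $\theta$, and $|\partial^\alpha p_\theta^N(x)|\le(Cn)^{|\alpha|}p_\theta^N(x)$ on $V$. Hence $|\partial^\alpha J_\theta|\le2(Cn)^{|\alpha|}J_\theta$. Finally, $e^{-Cn}\le J_\theta\le1$. Normalizing gives the stated envelope. $\blacksquare$

#### Proof of Theorem 2

Fix $\gamma$ and $\Pi$ at first.

**Part 1: The working value.** By Lemma 1(a), discretizing $Y$ and $Z$ does not increase the numerator of (2). Lemma 2(a) then gives
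$$h^\Pi(\theta)\le h(F_\theta)/(1-\gamma).$$
Each ratio in the definition of $h^\Pi$ is continuous off the diagonal, so $h^\Pi$ is lower semicontinuous.

For any $\theta_0$, the kernel $\pi_{\theta_0}^\Pi(j,l)/p(j)$ preserves $p$ and is $\varepsilon$-locally private. Mixing it with $p$ makes its finitely many privacy inequalities strict. Thus the kernel $\Lambda$ of Step 1 is $\varepsilon_0$-locally private for some $\varepsilon_0<\varepsilon$. By convexity, the mixing does not increase the numerator of (2). Hence (4) holds with $a=h^\Pi(\theta_0)+\gamma$.

Apply Lemma 4 with some $\delta\le\gamma$. Choose a neighborhood $O(\theta_0)$, open in $\Theta$, on which Lemma 4(b) holds and
$$h^\Pi(\theta_0)\le h^\Pi(\theta)+\gamma,\qquad \mathrm{TV}(\pi_\theta^\Pi,\pi_{\theta_0}^\Pi)\le\gamma.$$
Finitely many of these neighborhoods cover $\Theta$. For some $\eta>0$, every ball of radius $\eta$ in $\Theta$ lies in one of them.

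In Step 1, estimate each coordinate of $q(\theta)$, defined in the proof of Lemma 3, from $\lceil\sqrt n\rceil$ randomized bits. Let $\hat\theta\in\Theta$ minimize the distance from $q(\hat\theta)$ to this estimate. Choose $\theta_0$ from the finite list so that $O(\theta_0)$ contains the $\eta$-ball about $\hat\theta$. The inverse of $q$ on $q(\Theta)$ is uniformly continuous. By Hoeffding's inequality, $\theta\in O(\theta_0)$ except with probability $O(e^{-c\sqrt n})$, uniformly on $\Theta$.

**Part 2: Privacy.** Condition on the data-independent randomness used outside $Q$ and the bit flips. Consider the transcript of all randomized bits and the output of $Q$. Its probability is a product of conditional probabilities. For a given transcript, each record enters at most one factor, and changing the record changes that factor by at most $e^\varepsilon$. The release and $m$ are functions of the transcript. This proves (P), including when $m$ is published.

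**Part 3: Invariance.** Condition on any outcome of Step 1, accurate or not. The failure probability of $Q$ is $\sum_sJ_\theta(s)$. Step 4 therefore restores exactly the missing mass, and $s\sim M_\theta$.

The kernel $Q$ is unchanged when the same permutation is applied to $x_1,\ldots,x_n$ and to $b$. Hence $\tilde x$ is exchangeable. An exchangeable sequence with counts distributed as $M_\theta$ has law $p_\theta^n$. Lemma 2(b) and Step 5 now give (I).

**Part 4: Cost.** Step 1 uses $O(\sqrt n)$ hold-out records. Step 2 always uses $O(n)$, and it uses at most $\{h^\Pi(\theta)+2\gamma\}n+1$ when $\theta\in O(\theta_0)$.

Step 4 occurs with probability $O(e^{-c\sqrt n})$. There are at most $(n+1)^k$ count vectors, so its conditional expected cost is $O(n^{k+2})$ by Lemmas 3 and 4(c).

Step 5 has expected cost at most $C\gamma n$, where $C$ is independent of $\gamma$ and $\Pi$ by Lemmas 2(b) and 3. Since $h$ is bounded, for large $n$ we obtain
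$$E_\theta m\le\{h(F_\theta)+C'\gamma\}n\qquad\text{for all }\theta\in\Theta, \tag{12}$$
with $C'$ independent of $\gamma$ and $\Pi$.

**Part 5: Linkage.** With probability tending to one uniformly, $\theta\in O(\theta_0)$ and $(X,b,s)$ is typical. The empirical law of $(X_i,b_i)$ is then within $3\gamma$ of $\pi_\theta^\Pi$. The empirical law of $b$ is within $2\gamma$ of $s/n$, so $d_H(\tilde x,b)\le2\gamma n$.

The events that $\tilde Z_i$ lies outside cell $\tilde x_i$ are independent, each with probability at most $2\gamma$. Consequently, with probability tending to one uniformly, the empirical law of the cells of $(Z_i,\tilde Z_i)$ is within $8\gamma$ of $\pi_\theta^\Pi$.

**Part 6: Passage to the limit.** For $j\ge2$, take $\gamma=1/j$ and let $\Pi$ refine $\Pi_j$. Choose strictly increasing $n_j$ such that, for $n\ge n_j$, the mechanism is defined, (12) holds, and the conclusion of Part 5 has probability at least $1-1/j$. Use this mechanism for $n_j\le n<n_{j+1}$. For $n<n_2$, draw each $\tilde Z_i$ from $f_\theta$ by Lemma 3.

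This gives (P), (I), the uniform cost bound, and (L) for unions of cells of any $\Pi_j$. General Borel sets $A,B$ can be approximated in $F$-measure by such unions $A',B'$. Both $Z_i$ and $\tilde Z_i$ have law $F$, so the expected error in the empirical frequency is at most $F(A\triangle A')+F(B\triangle B')$. The same bound holds for $\pi_F$, which proves (L).

Theorem 1 gives $E_F(h(F)-m/n)_+\to0$. Together with the upper bound on $E_Fm$, this proves convergence in $L^1$. $\blacksquare$

#### Proof of Proposition 2

(a) We follow the iteration of Keane and O'Brien (1994). Let $F\mapsto\log g_F$ be a continuous map into bounded log-densities, starting with the density of $F$ itself.

By compactness, for each $\eta>0$ the probabilities of finitely many sets uniformly separate all pairs in $\mathcal F$ at distance at least $\eta$. Randomized bits therefore give a uniformly consistent estimator $\hat F\in\mathcal F$, with finitely many values at each sample size. With enough records, $\bar g_F=E_Fg_{\hat F}\le\frac32g_F$ for every $F$.

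Now $g_F=\frac12\bar g_F+\frac12g_F'$, where $g_F'=2g_F-\bar g_F\ge g_F/2$ is a family of the same kind. With probability $1/2$, compute $\hat F$ and sample from $g_{\hat F}$. Otherwise repeat with $g'$. This stops almost surely and gives one exact private draw. Run it $n$ times on fresh records.

(b) Suppose $E_Fm<\infty$. Put $N=n+m$, and choose $t\ge n$ with $E_F(N-t)_+\le1/2$. By (P) and (I), each pair $(Z_i,\tilde Z_1)$ has a density bounded by $e^\varepsilon$ with respect to $F\otimes F$. Bessel's inequality gives
$$\beta_j=\sum_{i\le t}E_F\,\varphi_j(Z_i)\varphi_j(\tilde Z_1)\to0.$$

Fix $j$ with $\beta_j<1/4$, and put $G=(1+u\varphi_j)F$. Under $P'$, draw the first $t$ records from $G$ and the rest from $F$. By Wald's identity, the divergence between the laws of the stopped run under $P'$ and $P_G$ is
$$E'(N-t)_+\,D(F\|G)\le u^2/4+O(u^3).$$
By data processing and the variational formula for $D$, it is at least
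$$-uE'\varphi_j(\tilde Z_1)-\log E_Ge^{-u\varphi_j}=(1/2-\beta_j)u^2+O(u^3).$$
These bounds contradict each other for small $u$. $\blacksquare$

#### Calculation for Table 1

Let $F$ and $G$ be Bernoulli with parameters $p>q$ and odds $o$ and $z$. Let $q^+$ have odds $e^\varepsilon z$. A posterior $F_y$ has a parameter $p_y$ with odds $o_y\in[e^{-\varepsilon}o,e^\varepsilon o]$. Therefore
$$\Delta_\varepsilon(F_y\|G)=D\{\mathrm{Ber}(p_y)\,\|\,\mathrm{Ber}(q^+)\}\,1\{p_y>q^+\}.$$

With respect to $-\log z$, this has derivative $(p_y-q^+)_+$, while $D_\varepsilon(F\|G)$ has derivative $\min(p,q^+)-q$. The quotient of these derivatives is continuous. Up to positive constants, it equals
$$\frac{(o_y-e^\varepsilon z)_+}{o-z}\cdot\frac{1+z}{1+e^\varepsilon z}\quad\text{if }q^+\ge p,\qquad \big(o_y/z+o_y-e^\varepsilon-e^\varepsilon z\big)_+\quad\text{if }q^+<p.$$
Both expressions are nonincreasing in $z$. Both divergences vanish at $q=p$, so their ratio is nondecreasing as $q$ moves away from $p$. The case $q>p$ is symmetric. Averaging over $y$ shows that (2) is attained at an endpoint.

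Table 1 uses $p=1/2$ and $q=0.1$. For DIP, $p_Y$ equals $(1-e^{-\varepsilon/2})/\varepsilon$ or its complement, each with probability $1/2$.
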